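# Simple-PAC Learning: Queries, Machine Independence and the Failure of Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which queries are worth exactly as much as examples drawn from the universal distribution. For recursively enumerable classes, the answer is one round of membership queries with advice about the distribution. We also show that a single algorithm learns every simple-PAC learnable class under every universal machine, which settles a problem of Castro and Guijarro. Finally, if one-way functions exist, simple-PAC learning cannot be boosted: some decidable class can be learned in polynomial time to any inverse polynomial error, but not in time polynomial in $1/\epsilon$.

## 1 Introduction

In Valiant's PAC model [17] a learner must cope with every distribution on the examples. In the simple-PAC model of Li and Vitányi [9], the examples come from the universal distribution, which gives a word $x$ probability proportional to $2^{-K(x)}$. The known positive results mostly concern concepts that are simple or are built from simple parts. They include DNF with simple terms [9], simple decision lists [3] and simple DFA [14]. In the related PACS model [5], the distribution is conditioned on the target.

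Castro and Guijarro [4] found a general source of such results: if a class is learnable with membership and equivalence queries, then its concepts of logarithmic Kolmogorov complexity are simple-PAC learnable. This is a sufficient condition, and it says nothing about the other concepts of the class. They left open whether simple-PAC learnability even remains the same when the universal machine is changed.

We ask about the opposite direction. *Is there a query model to which simple-PAC learning is equivalent, for arbitrary targets? And can accuracy be boosted in it, as it can in the PAC model by Schapire's theorem [15]?* We have not found either question in the literature.

Call a *plan* a fixed list of membership queries together with a circuit that turns the answers into a hypothesis. We prove three results.

First, a class is simple-PAC learnable iff each of its concepts is approximated by a short plan of logarithmic Kolmogorov complexity (Theorem 3.4). The concept itself need not be simple. It follows that learnability does not depend on the machine, and that one algorithm works for all learnable classes and all machines.

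Second, a recursively enumerable class is simple-PAC learnable iff, for every distribution, simple or not, one short plan approximates all its concepts of a given size (Theorem 4.4). This condition does not mention Kolmogorov complexity.

Third, boosting fails if one-way functions exist (Theorem 5.4). That it fails under the uniform distribution is well known [8]. Here, however, the weak learner has the guarantee that seems to be needed: for each fixed $a$, it learns targets of size $s$ in polynomial time with error $O(s^{-a})$ under every simple distribution.

Apart from [4], the closest work is that of Medvedev et al. [13]. Their DS-PAC model allows a training distribution designed for the class and the test distribution, and they relate it to membership queries. Our results show that, for enumerable classes and without noise, the universal distribution can replace all these training distributions.

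Several ingredients are borrowed. Encoding a target or advice in examples appears in [13, 14, 18]. We encode a plan, and separate it from the other examples by list decoding [16]. Lemma 4.2 adapts the argument of [10] that the universal distribution gives weight to worst cases. We also use Adleman's way of fixing random choices [1] and the halving algorithm (see [12]). Learning a sparse pseudorandom concept by memorizing heavy points is an idea used by Blanc et al. [2] for samplable distributions.

Section 2 fixes the definitions, and Sections 3, 4 and 5 prove the three results in order.

## 2 Preliminaries

Let $\Sigma=\{0,1\}$ and let $\lambda$ be the empty word. Logarithms written $\log$ are binary. The parameters $n$ and $s$ are positive integers, and $\epsilon$ is the reciprocal of an integer greater than 1.

A *representation class* is a set of words $\mathcal R$, together with an evaluation algorithm that returns a bit $r(x)$ on every pair of words $r,x$. We identify $r$ with the concept $\{x:r(x)=1\}$ and put $\mathcal R_s=\mathcal R\cap\Sigma^s$. The class is *enumerable* if the set $\mathcal R$ is recursively enumerable. This covers decidable classes and also classes such as DNF with simple terms.

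Hypotheses come from a fixed class $\mathcal H$. We assume that $\mathcal H$ can be recognized and evaluated in polynomial time, and that a finite set of words can be converted into a hypothesis in polynomial time. DFA and Boolean circuits (one for each length up to some bound) are examples. A malformed hypothesis is replaced by one for the empty set.

Let $U$ be an additively optimal universal prefix machine, and let $K$ be its Kolmogorov complexity (see [11]). As in [4], examples have length at most $n$. They are drawn from
$$\mathbf m_n(x)=2^{-K(x)}/W_n\quad(x\in\Sigma^{\le n}),\qquad W_n=\sum_{x\in\Sigma^{\le n}}2^{-K(x)}.$$
Note that $2^{-K(\lambda)}\le W_n\le1$. Constants hidden in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ may depend on $U$, $\mathcal R$, $\mathcal H$ and any fixed algorithm under discussion.

**Definition 2.1** *$\mathcal R$ is simple-PAC learnable with respect to $U$ if there are an algorithm and a polynomial $p$ with the following property. Given $n,s,\epsilon,\delta$ and examples from $\mathbf m_n$ labelled by any $r\in\mathcal R_s$, with probability at least $1-\delta$ the algorithm outputs, within $p(n,s,1/\epsilon,1/\delta)$ steps, a hypothesis $h$ with $\mathbf m_n(h\triangle r)\le\epsilon$.*

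**Definition 2.2** *A plan $P$ consists of words $x_1,\dots,x_u$, called its queries, and a Boolean circuit $C$ with $u$ inputs whose output encodes a hypothesis. It is an $n$-plan if its queries have length at most $n$. We write*
$$P(r)=C(r(x_1),\dots,r(x_u)),\qquad \mathrm{err}_D(P,r)=D(P(r)\triangle r).$$
*We denote by $\pi_{\mathcal R}(n,s,\epsilon)$ the least $t$ such that, for every distribution $D$ on $\Sigma^{\le n}$, some $n$-plan $P$ of size at most $t$ has $\mathrm{err}_D(P,r)\le\epsilon$ for all $r\in\mathcal R_s$.*

The size $|P|$ is the length of a standard binary encoding of $P$. Thus $\pi_{\mathcal R}$ is the cost of learning with one round of membership queries and with advice that depends on the distribution but not on the target. Querying all of $\Sigma^{\le n}$ shows that $\pi_{\mathcal R}(n,s,\epsilon)\le2^{O(n)}$.

A learner from examples that is stopped after $T$ steps becomes an $n$-plan of size $\mathrm{poly}(n,T)$ once we fix its coin tosses and $T$ unlabelled examples. Such a learner is therefore a distribution on plans, and this distribution does not depend on the target.

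A hypothesis *passes the $\alpha$-test* on a sample if it disagrees with at most a fraction $\alpha/2$ of the labels. The test *errs* if a hypothesis of error at most $\alpha/4$ fails, or one of error at least $\alpha$ passes. The Chernoff bounds give the following.

**Lemma 2.3** *For a fixed hypothesis and target, the $\alpha$-test on $v$ independent examples errs with probability at most $e^{-\alpha v/12}$.*

We also need list decoding of Reed–Solomon codes.

**Theorem 2.4 ([16])** *Let $F$ be a finite field. Given $d\ge1$ and a set of at most $M$ points of $F^2$, one can list, in time polynomial in $M$, $d$ and $|F|$, all polynomials of degree at most $d$ whose graphs contain more than $2\sqrt{dM}$ of the points.*

The points need not have distinct first coordinates.

## 3 From simple plans to simple-PAC learning

We define an algorithm $B$ that depends only on $\mathcal H$. It receives $n$, $\epsilon$ and $\delta$, but not $s$. For a word $P=P_1\cdots P_\ell$, put $f_P(z)=z^\ell+\sum_{i=1}^{\ell}P_iz^{i-1}$. For $t=8,16,32,\dots$, algorithm $B$ executes the following stage.

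1. If $t^8>2^n$, draw $\lceil(2^{n+1}+\ln(2/\delta))/\epsilon\rceil$ examples, output the set of positive ones, and halt.
2. Otherwise, let $F$ be the field with $t^4$ elements, built from the first irreducible binary polynomial of degree $4\log t$. Identify $\Sigma^{8\log t}$ with $F^2$. Draw $t^6$ examples, and list all polynomials of degree at most $t$ whose entire graph occurs in the sample.
3. For each listed polynomial of the form $f_P$, where $P$ is a plan all of whose queries occur in the sample, compute the candidate $P(r)$ from the labels.
4. If there are $J\ge1$ candidates, draw $\lceil(12/\epsilon)\ln(2tJ/\delta)\rceil$ new examples. If some candidate passes the $\epsilon$-test, output the first such candidate and halt.

Since $t^4>2\sqrt{t\cdot t^6}$, Theorem 2.4 implements step 2. So stage $t$ takes time $\mathrm{poly}(n,t,1/\epsilon,\log(1/\delta))$.

**Lemma 3.1** *Let $r$ be any concept, and let $P$ be an $n$-plan with $\mathrm{err}_{\mathbf m_n}(P,r)\le\epsilon/4$. With probability at least $1-\delta$, algorithm $B$ outputs a hypothesis of error at most $\epsilon$ within time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta),|P|,2^{K(P)})$.*

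**Proof** Consider a stage $t\ge|P|$ with $t^8\le2^n$. A point $(z,f_P(z))$ is determined by $P$, the number $\log t$, and the $4\log t$ bits of $z$. Its complexity is therefore at most
$$K(P)+4\log t+2\log\log t+O(1).$$
The same bound holds for each query of $P$, which is determined by $P$ and its position. So there is a constant $c$ such that, if $t/\log^2t\ge c2^{K(P)}$, each of these at most $t^4+t$ words has probability at least $t^{-5}$. The sample of step 2 then contains them all, except with probability at most $(t^4+t)e^{-t}$.

Let $t^*$ be the first stage satisfying $t\ge|P|$, $t/\log^2t\ge c2^{K(P)}$ and $(t^4+t)e^{-t}\le\delta/4$. Then $t^*=O(|P|+4^{K(P)}+\log(1/\delta))$. There are three bad events.

- Some test errs. By Lemma 2.3 this has probability at most $\sum_t\delta/(2t)=\delta/8$.
- Step 1 outputs a set of error greater than $\epsilon$. Its output is consistent with its sample, and $\Sigma^{\le n}$ has fewer than $2^{2^{n+1}}$ subsets. A union bound gives probability at most $\delta/2$.
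- Step 2 of stage $t^*$ is executed and $P(r)$ does not become a candidate. This has probability at most $\delta/4$.

If none of them occurs, $B$ halts by stage $t^*$ with error at most $\epsilon$. $\Box$

To obtain simple plans from an arbitrary learner, we first replace $\mathbf m_n$ by a finite object of low complexity.

**Lemma 3.2** *For every $n$ and every integer $1/\gamma\ge2$, there is a rational distribution $D$ on $\Sigma^{\le n}$ with $K(D)=O(\log(n/\gamma))$ and $|D(E)-\mathbf m_n(E)|\le\gamma$ for all sets $E$.*

**Proof** Put $\beta=\gamma2^{-K(\lambda)}\le\gamma W_n$, and let $j$ be the integer with $j\beta<W_n\le(j+1)\beta$. Then $0\le j<1/\beta$. Given $n$, $1/\beta$ and $j$, approximate the numbers $2^{-K(x)}$, $x\in\Sigma^{\le n}$, from below by nonnegative rationals $w(x)$, until their sum $W$ exceeds $j\beta$. Let $D=w/W$. For every $E$,
$$\mathbf m_n(E)\le(w(E)+\beta)/W_n\le D(E)+\gamma.$$
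Taking complements gives the other inequality. $\Box$

**Lemma 3.3** *Let $\nu$ be a distribution on a finite set of plans, let $D$ be a distribution on $\Sigma^{\le n}$, and let*
$$\Gamma=\{r\in\Sigma^s:\Pr\nolimits_{P\sim\nu}[\mathrm{err}_D(P,r)\le\alpha]\ge1/2\}.$$
*There is a list of $s+1$ plans in the support of $\nu$ such that each $r\in\Gamma$ has $\mathrm{err}_D(P,r)\le\alpha$ for some $P$ in the list. If $\nu$, $D$ and $\alpha$ are rational, such a list is computable from them and $s$.*

**Proof** A list of $s+1$ independent draws from $\nu$ fails with probability at most $2^s2^{-s-1}<1$. In the rational case the required property is decidable, so exhaustive search finds a list. $\Box$

**Theorem 3.4** *For every representation class $\mathcal R$ and every universal prefix machine $U$, the following are equivalent.*

*(a) $\mathcal R$ is simple-PAC learnable with respect to $U$.*

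*(b) There is a polynomial $q$ such that, for all $n,s,\epsilon$ and $r\in\mathcal R_s$, some $n$-plan $P$ satisfies $\mathrm{err}_{\mathbf m_n}(P,r)\le\epsilon$ and $|P|,\,2^{K(P)}\le q(n,s,1/\epsilon)$.*

*(c) $B$ is a simple-PAC learner for $\mathcal R$ with respect to every universal prefix machine.*

**Proof** Assume (a). Run the learner with accuracy $\epsilon/3$ and $\delta=1/4$, and stop it at its time bound $T=\mathrm{poly}(n,s,1/\epsilon)$. Take $D$ from Lemma 3.2 with $\gamma=\epsilon/(4T)$. Let $\nu$ be the distribution on plans obtained by drawing the learner's $T$ examples from $D$. It is rational, and computable from $D,n,s,\epsilon,T$.

Samples of size $T$ from $D$ and from $\mathbf m_n$ are at total variation distance at most $T\gamma\le1/4$. So for each $r\in\mathcal R_s$, with probability at least $1/2$, a plan drawn from $\nu$ has error at most $\epsilon/3$ under $\mathbf m_n$. Such a plan has error at most $\epsilon/3+\gamma$ under $D$.

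Apply Lemma 3.3 with $\alpha=\epsilon/3+\gamma$. For each $r\in\mathcal R_s$, some plan $P$ in the list has $\mathrm{err}_{\mathbf m_n}(P,r)\le\epsilon/3+2\gamma<\epsilon$. This plan has polynomial size. It is determined by $D,n,s,\epsilon,T$ and its position in the list, so $K(P)=O(\log(nsT/\epsilon))$. This proves (b).

Assume (b), and let $V$ be another universal prefix machine. The two complexities differ by at most an integer constant $c$. Hence the two versions of $\mathbf m_n$ differ by a factor of at most $4^c$, for all $n$. Apply (b) with accuracy $\epsilon/4^{c+1}$, and then Lemma 3.1 for $V$. This proves (c), which clearly implies (a). $\Box$

This answers the final question of [4]. That question allows a different algorithm for each machine, but the same one can always be used. From now on we omit the reference to $U$.

## 4 From simple-PAC learning to query learning

We now remove Kolmogorov complexity from condition (b). The first step combines several plans into one.

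**Lemma 4.1** *Let $D$ be a distribution on $\Sigma^{\le n}$.*

*(i) Suppose that $J$ $n$-plans of size at most $t$ are given, and that on each $r\in\mathcal R_s$ one of them has error at most $\alpha/4$ under $D$. Then a single $n$-plan of size $\mathrm{poly}(J,t,n,s,1/\alpha)$ has error at most $\alpha$ under $D$ on all of $\mathcal R_s$.*

*(ii) The same conclusion holds, with $J=s+1$, if some distribution on $n$-plans of size at most $t$ gives, for each $r\in\mathcal R_s$, error at most $\alpha/4$ with probability at least $1/2$.*

**Proof** For (i), let the plans be $P_1,\dots,P_J$. Draw $v=\lceil(12/\alpha)\ln(2^{s+1}J)\rceil$ words from $D$. By Lemma 2.3 and a union bound, there is an outcome on which the $\alpha$-test errs for no pair $(P_i(r),r)$ with $r\in\mathcal R_s$. Fix these words. The new plan queries them, together with all queries of all the $P_i$. It outputs the first $P_i(r)$ that passes the test.

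Part (ii) follows from (i) and Lemma 3.3. $\Box$

Next we show that no distribution is much harder for plans than the universal one.

**Lemma 4.2** *For every enumerable $\mathcal R$ there is a positive integer $c$ with the following property. If an $n$-plan $P$ has $\mathrm{err}_{\mathbf m_n}(P,r)\le(\epsilon/(ns))^c$ for all $r\in\mathcal R_s$, then $\pi_{\mathcal R}(n,s,\epsilon)\le2|P|$.*

**Proof** Call a distribution on $\Sigma^{\le n}$ *$i$-hard* if, under it, every $n$-plan of size at most $2^i$ has error greater than $\epsilon$ on some $r\in\mathcal R_s$.

Suppose that an $i$-hard distribution exists. Then $i=O(n)$, because $\pi_{\mathcal R}\le2^{O(n)}$. Hardness is witnessed by finitely many strict linear inequalities, so some rational distribution is $i$-hard. Since $\mathcal R$ is enumerable, the rational $i$-hard distributions can be enumerated from $n,s,\epsilon,i$. Let $D_i$ be the first to appear. Then $K(D_i)=O(\log(ns/\epsilon))$.

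Shannon–Fano coding gives $K(x)\le K(D_i)-\log D_i(x)+O(1)$ on the support of $D_i$. So there is a constant $c$, independent of $n,s,\epsilon,i$, such that
$$\mathbf m_n(x)\ge(\epsilon/(ns))^c\,D_i(x)\quad\text{for all }x\in\Sigma^{\le n}.$$

Now let $P$ be as in the statement, and put $i=\lceil\log|P|\rceil$. If $\pi_{\mathcal R}(n,s,\epsilon)>2^i$, then $D_i$ exists. The last inequality gives $\mathrm{err}_{D_i}(P,r)\le\epsilon$ for all $r\in\mathcal R_s$, which contradicts $i$-hardness. $\Box$

For the converse we need a good plan that is also simple. We cannot just search for the first good plan, since a concept enumerated later may refute it. A halving argument avoids this difficulty.

**Lemma 4.3** *Let $\mathcal R$ be enumerable and let $t=\pi_{\mathcal R}(n,s,\epsilon/2)$. For each $r\in\mathcal R_s$ there is an $n$-plan $P$ with $|P|\le t$, $K(P)=O(\log(nst/\epsilon))$ and $\mathrm{err}_{\mathbf m_n}(P,r)\le\epsilon$.*

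**Proof** Take $D$ from Lemma 3.2 with $\gamma=\epsilon/2$. Say that $P$ *fits* $r$ if $\mathrm{err}_D(P,r)\le\epsilon/2$.

Start with the set $Y$ of all $n$-plans of size at most $t$, and enumerate $\mathcal R_s$. Whenever a concept enumerated so far is fitted by fewer than half of the plans in $Y$, delete from $Y$ the plans that do not fit it.

By the choice of $t$, some plan fits all of $\mathcal R_s$ and is never deleted. Initially $|Y|<2^{t+1}$, so there are at most $t$ rounds of deletion. The final set $Y$ is computable from $D,n,s,\epsilon,t$ and the number of rounds. Each $r\in\mathcal R_s$ is fitted by at least half of its members.

Apply Lemma 3.3 to the uniform distribution on the final $Y$, with $\alpha=\epsilon/2$. The plans in the resulting list have complexity $O(\log(nst/\epsilon))$. One of them fits $r$, and its error under $\mathbf m_n$ is at most $\epsilon/2+\gamma=\epsilon$. $\Box$

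**Theorem 4.4** *An enumerable class $\mathcal R$ is simple-PAC learnable iff $\pi_{\mathcal R}(n,s,\epsilon)$ is bounded by a polynomial in $n$, $s$ and $1/\epsilon$. Moreover, for every enumerable $\mathcal R$, algorithm $B$ learns each $r\in\mathcal R_s$ with error $\epsilon$ and confidence $1-\delta$ in time*
$$\mathrm{poly}\big(n,\ s,\ 1/\epsilon,\ \log(1/\delta),\ \pi_{\mathcal R}(n,s,\epsilon/8)\big).$$

**Proof** Lemma 4.3 with accuracy $\epsilon/4$, followed by Lemma 3.1, gives the time bound. Hence a polynomial bound on $\pi_{\mathcal R}$ is sufficient.

Conversely, put $\alpha=(\epsilon/(ns))^c$, with $c$ from Lemma 4.2. A simple-PAC learner, run with accuracy $\alpha/4$ and $\delta=1/2$, is a distribution on plans of size $\mathrm{poly}(n,s,1/\epsilon)$. Lemma 4.1(ii) yields one plan of polynomial size with error at most $\alpha$ under $\mathbf m_n$ on all of $\mathcal R_s$. Now apply Lemma 4.2. $\Box$

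**Corollary 4.5** *Let $\mathcal R$ be enumerable. Suppose that a polynomial time algorithm learns $\mathcal R_s$ under every distribution $D$ on $\Sigma^{\le n}$, with error $\epsilon$ and confidence $1/2$, from an advice string and the labels of a list of words in $\Sigma^{\le n}$. The advice and the list may be random and may depend arbitrarily on $n,s,\epsilon,D$, but not on the target. Then $\mathcal R$ is simple-PAC learnable.*

**Proof** For each $D$ such a learner is a distribution on plans of polynomial size. Apply Lemma 4.1(ii) and Theorem 4.4. $\Box$

The corollary covers PAC learners whose membership queries depend only on the unlabelled sample. It also covers both versions of DS-PAC learning [13] in the absence of noise.

## 5 Weak vs. strong simple-PAC

In this section $\mathcal H$ is the class of circuits, and we assume that there are one-way functions secure against polynomial size circuits. By [6, 7] there are then pseudorandom functions $G_\kappa:\Sigma^k\to\Sigma^k$, $\kappa\in\Sigma^k$. That is, $G_\kappa(x)$ is computable in polynomial time, and polynomial size oracle circuits have negligible advantage in distinguishing $G_\kappa$, for random $\kappa$, from a random function.

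We construct many sparse pseudorandom sets. Under any distribution, all but a few of them will be well approximated by their intersection with the heavy words, and a plan can store the exceptions. A plan whose error is below the density of the sets will have to be about as large as their number.

Let $k\ge4$ be a power of two, let $1\le b\le k$, and put $p=2^{-b}$. A *$(k,b)$-concept* is given by a key $\kappa\in\Sigma^k$ and a polynomial $g$ of degree less than $3k$ over $GF(2^k)$. It is the set
$$\{x\in\Sigma^k:\text{ the first } b \text{ bits of } G_\kappa(x)\oplus g(x)\text{ are }0\}.$$
We encode $(b,\kappa,g)$ in exactly $s_k=3k^2+2k$ bits, so that $k^2\le s_k\le4k^2\le k^3$. Words not of this form represent the empty set.

A *random* $(k,b)$-concept has uniform and independent $\kappa$ and $g$. It contains each word of $\Sigma^k$ with probability $p$, and these events are $3k$-wise independent. A plan *solves* a $(k,b)$-concept if its error on it, under the uniform distribution on $\Sigma^k$, is at most $p/4$.

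**Lemma 5.1** *For every constant $a$, all sufficiently large $k$, and all $b$ with $2^b\le k^a$, no plan of size at most $k^a$ solves a random $(k,b)$-concept with probability greater than $1/2$.*

**Proof** Suppose that such plans $P$ exist for infinitely many $k$. Given an oracle $\Phi:\Sigma^k\to\Sigma^k$, choose $g$ at random and define a concept $r$ as above, with $\Phi$ in place of $G_\kappa$. Compute $P(r)$, and accept if it passes the $p$-test on $v=48/p$ uniform words of $\Sigma^k$. This can be done by a randomized oracle circuit of polynomial size.

If $\Phi=G_\kappa$ with random $\kappa$, Lemma 2.3 shows that we accept with probability at least $(1-e^{-4})/2$.

Now let $\Phi$ be a random function. Except with probability $v(v+|P|)2^{-k}$, the test words are distinct and are not queries of $P$. Their labels are then independent of each other and of $P(r)$. Each causes a disagreement with probability at least $\min(p,1-p)=p$. By the Chernoff bound we accept with probability at most $e^{-4}+o(1)$.

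The gap is constant, which contradicts pseudorandomness. $\Box$

**Lemma 5.2** *From $k$, $b$ and $1\le N\le2^k$ one can compute a list $r_1,\dots,r_N$ of $(k,b)$-concepts with the following properties.*

*(i) If $\emptyset\ne S\subseteq\Sigma^k$ and $p|S|\le3k/2$, then $|r_i\cap S|\ge6k$ for fewer than $|S|$ indices $i$.*

*(ii) Every plan of size at most $N-3$ that solves all the $r_i$ solves a random $(k,b)$-concept with probability greater than $1/2$.*

**Proof** Both properties are decidable, so it suffices to show that a list exists. Choose the $r_i$ independently at random.

Fix $S$ as in (i), and let $L=|S|$. Markov's inequality, applied to the number of $3k$-element subsets of $r_i\cap S$, gives
$$\Pr\big[\,|r_i\cap S|\ge6k\,\big]\le\frac{\binom{L}{3k}p^{3k}}{\binom{6k}{3k}}\le\Big(\frac{Lp}{3k}\Big)^{3k}\le2^{-3k}.$$
This happens for $L$ or more indices with probability at most $N^L2^{-3kL}\le2^{-2kL}$. There are at most $2^{kL}$ sets of size $L$. So (i) fails with probability at most $\sum_{L\ge1}2^{-kL}\le1/15$.

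A plan that solves a random concept with probability at most $1/2$ solves all the $r_i$ with probability at most $2^{-N}$. There are fewer than $2^{N-2}$ plans of size at most $N-3$. So (ii) fails with probability at most $1/4$. $\Box$

We call this list the *$(k,b,N)$-list*, and $2^{-b}$ its *density*.

**Lemma 5.3** *Let $\mathcal R_{s_k}$ be the union of at most $k$ lists with first parameter $k$. Let $N_0$ be the total length of those with density greater than $\epsilon/64$. Then $\pi_{\mathcal R}(n,s_k,\epsilon)\le\mathrm{poly}(n,k,1/\epsilon,N_0)$.*

**Proof** Fix a distribution $D$ on $\Sigma^{\le n}$, and put
$$\eta=\epsilon/4,\qquad L=24k/\eta,\qquad Z=\{x:D(x)\ge\eta/(2L)\}.$$
Then $|Z|\le2L/\eta$. The plan that queries $Z$ and outputs $r\cap Z$ has error $D(r\setminus Z)$. Call $r$ *exceptional* if this error exceeds $\eta$.

We claim that a list of density $p\le\eta/16=\epsilon/64$ has fewer than $2L$ exceptional members. Suppose it has $J\ge1$ of them. Draw $L$ words from $D$, and let $S$ be the set of those of length $k$. Then $p|S|\le pL\le3k/2$.

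Let $r$ be exceptional. Whatever the earlier draws were, those outside $Z$ have total mass at most $L\cdot\eta/(2L)=\eta/2$. So the next draw is a new word of $r$ with probability at least $\eta/2$. Hence $|r\cap S|$ stochastically dominates a binomial variable of mean $L\eta/2=12k$, and it is at least $6k$ with probability at least $1/2$.

Therefore, for some outcome $S$, at least $J/2$ members of the list contain $6k$ or more words of $S$. Lemma 5.2(i) gives $J/2<L$, which proves the claim.

Now take each concept that is exceptional or belongs to a list of density greater than $\epsilon/64$, and form a plan without queries that outputs a circuit for it. Together with the plan that queries $Z$, this gives at most $1+2kL+N_0$ plans, each of size $\mathrm{poly}(n,k,1/\epsilon)$. On every $r\in\mathcal R_{s_k}$ one of them has error at most $\epsilon/4$. Apply Lemma 4.1(i). $\Box$

**Theorem 5.4** *Assume that there are one-way functions secure against polynomial size circuits. Then there are decidable classes $\mathcal R$ and $\mathcal R^{(1)},\mathcal R^{(2)},\dots$, all evaluable in polynomial time, with the following properties.*

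*(i) For every fixed integer $a\ge1$, algorithm $B$ learns $\mathcal R_s$ with error $s^{-a}$ in time polynomial in $n$, $s$ and $\log(1/\delta)$. But $\mathcal R$ is not simple-PAC learnable.*

*(ii) Algorithm $B$ learns $\mathcal R^{(a)}_s$ with error $s^{-a}$ in polynomial time. But no polynomial time algorithm learns it under $\mathbf m_n$ with error $s^{-a-1}$ and confidence $1/2$.*

**Proof** For (i), let $\mathcal R$ be the union of the $(k,\ j\log k,\ k^{j^2})$-lists, over all powers of two $k\ge4$ and all $j\ge1$ with $j^2\log k\le k$. It is decidable by Lemma 5.2.

Let $s=s_k$. A list of density $k^{-j}>s^{-a}/512$ has $k^j<512k^{3a}\le k^{3a+5}$. So these lists have total length at most $(3a+5)k^{(3a+5)^2}$. By Lemma 5.3, $\pi_{\mathcal R}(n,s,s^{-a}/8)$ is polynomial in $n$ and $s$ for fixed $a$. Theorem 4.4 gives the claim about $B$.

Suppose that $\mathcal R$ is simple-PAC learnable. By Theorem 4.4 there is a positive integer $c$ such that
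$$\pi_{\mathcal R}(k,s_k,k^{-j}/4)\le k^{cj}\quad\text{for all }k\text{ and all }j\ge1.$$
Fix $j=c+1$ and let $k$ be large. Applying the bound to the uniform distribution on $\Sigma^k$, we get a plan of size at most $k^{cj}\le k^{j^2}-3$ that solves every member of the $(k,j\log k,k^{j^2})$-list. By Lemma 5.2(ii), it solves a random $(k,j\log k)$-concept with probability greater than $1/2$. Since $j$ is constant, this contradicts Lemma 5.1.

For (ii), let $\mathcal R^{(a)}$ be the union of the $(k,\ (2a+1)\log k,\ 2^k)$-lists, over all powers of two $k\ge512\cdot4^a$ with $(2a+1)\log k\le k$. The density of such a list is $p=k^{-2a-1}\le s_k^{-a}/512$. Lemma 5.3 with $N_0=0$, together with Theorem 4.4, gives the claim about $B$.

Suppose that a polynomial time algorithm achieves error $s_k^{-a-1}\le p/k$ with confidence $1/2$. Take $n=k$. By Lemma 4.1(ii), one plan of size $\mathrm{poly}(k)$ has error at most $4p/k$ under $\mathbf m_k$ on the whole list.

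As $k$ is a power of two, every $x\in\Sigma^k$ has $K(x)\le k+2\log\log k+O(1)$. So the error of this plan under the uniform distribution is $O(p\log^2k/k)$. For large $k$ this is at most $p/4$, and the plan has size at most $2^k-3$. Lemmas 5.2(ii) and 5.1 again give a contradiction. $\Box$

The weak error is expressed in terms of $s$ because $n$ is only an upper bound on the length of the examples, and could be increased artificially.

The proof shows more than weak learnability under $\mathbf m_n$: the class $\mathcal R$ has polynomial size plans with error $s^{-a}$ under every distribution. Boosting still breaks down, because its reweighted distributions depend on the target, and so would the plans needed for them.

Some hardness assumption is unavoidable in Theorem 5.4. For any $D$, there are $O(s/\epsilon)$ words that meet every set $r\triangle r'$, with $r,r'\in\Sigma^s$, of mass greater than $\epsilon$. If NP has polynomial size circuits and evaluation takes polynomial time, a short plan can query these words and find a consistent $r'\in\Sigma^s$. By Theorem 4.4, every class evaluable in polynomial time would then be simple-PAC learnable.

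## 6 Conclusions and Further Work

Simple-PAC learnability does not depend on the universal machine, and for enumerable classes it coincides with non-adaptive query learning with advice about the distribution. Under a standard cryptographic assumption, it lacks the equivalence between weak and strong learning that holds in the PAC model.

Two questions remain. The classes of Theorem 5.4 are found by exhaustive search, and we do not know whether the theorem holds for classes whose representations can be recognized in polynomial time. Also, our proof of machine independence loses a polynomial factor in the number of examples. Can a change of machine alter the number of examples needed by efficient learners by more than a constant factor?
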